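# Sharp Variance Bounds for Baselines in Single-Path Policy Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The GPOMDP algorithm estimates a performance gradient from one sample path of a partially observable Markov decision process. Greensmith, Bartlett and Baxter (2004) found the baseline that is optimal for independent samples. They bounded the variance on a path of length $T$ by the variance of one sample times a factor of order $\tau\ln^2(T)/T$, where $\tau$ is the mixing time. We replace this bound by a two-sided estimate in which dependence has only an additive cost: after scaling by $\sqrt T$, the standard deviation on a path differs from that of one sample by at most an explicit amount that depends on neither $T$ nor the baseline. Both terms of this amount are attained up to absolute constants. For discount factor $\beta$, we show that the worst-case excess variance of the independent-sample baseline has order exactly $\tau\min\{\tau,1/(1-\beta)\}/T$. We also determine, to the same accuracy, the least variance of any baseline that depends on the entire past. Over long horizons the largest fraction of the variance that memory can remove is $\lambda_{\max}(F)/\operatorname{tr}F$, where $F$ is the Fisher matrix of the policy. Finally, we give an online baseline that adds no bias and asymptotically matches the best baseline computable from the observed history.

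**Keywords:** reinforcement learning, policy gradient, baseline, mixing time, eligibility trace

## 1. Introduction

A policy gradient method improves a controller by following an estimate of the gradient of its performance. When the environment cannot be reset, the estimate has to come from a single run. GPOMDP (Baxter and Bartlett, 2001) forms it by averaging the score of each action multiplied by the discounted reward that follows. Subtracting a baseline from that reward leaves the mean unchanged and can lower the variance (Williams, 1992).

Greensmith, Bartlett and Baxter (2004), abbreviated GBB below, analyzed baselines in two steps. They first minimized the variance $\sigma^2(b)$ of one stationary sample, with the value function known (their Theorems 13 and 16). They then transferred the result to a sample path (their Theorem 7). If $\mathcal E$ is the extra variance of one sample caused by using a sampled return, their bound for large $T$ has order
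$$\frac{\tau\ln^2T}{T}\left(\sigma^2(b)+\mathcal E\right).$$
This bound is one-sided and carries a large factor, so it does not tell us whether minimizing $\sigma^2(b)$ comes close to minimizing the actual variance.

Later general bounds also have multiplicative factors. For a function of the current state, Paulin (2015) removes the logarithms and retains a factor of order $\tau$. A return is not such a function, and treating it as one requires a chain of windows whose mixing time is at least the window length. For episodic problems, Cheng et al. (2019) bound the variance by the horizon times the sum of the per-step variances.

It is known that correlations between time steps change the optimal baseline. Keane and Gao (2022) express the optimum for a whole episode as a ratio of conditional expectations, and show that it can be arbitrarily better than the value function. Related optimality results appear in Li et al. (2026), Zhao et al. (2026), and the preprint *Augmented Truncated Policy Gradients for Quickback Experiments* (2026). For GPOMDP, Weaver and Tao (2001) show that the average reward gives the best constant baseline as $\beta\to1$. To our knowledge, none of these works determines how large the effect of the correlations can be in terms of the mixing time and the discount factor.

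In this paper we determine that effect up to absolute constants. Our main result is
$$\left|T\operatorname{Var}(\Delta_T(b))-\sigma^2(b)-\mathcal E\right|\le C\left(\Gamma+\sigma(b)\sqrt\Gamma\right),$$
where $\Delta_T(b)$ is the gradient estimate and $\Gamma$ depends on neither $b$ nor $T$. Thus the quantity that GBB minimize enters with coefficient one. The remainder $\Gamma$ stays bounded as $\beta\to1$, although $\mathcal E$ typically diverges. The same $\Gamma$ bounds the loss from using the GBB baseline, and we give matching lower bounds. The method also extends the result of Weaver and Tao from constants to all memoryless baselines, and quantifies what a baseline with memory can gain.

## 2. Overview of Paper

Section 3 sets out the model and the estimates. Section 4 proves the two-sided variance bound. Section 5 applies it to the choice of baseline, states the lower bounds, and treats baselines with memory. Section 6 gives an algorithm for learning a baseline. The longer proofs are in the appendices.

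## 3. Background

### 3.1 System Model

We use the setting of GBB. The state, observation and action spaces are finite. At time $t$ the state $X_t$ emits an observation $Y_t\sim\nu(X_t)$. The policy draws an action $U_t\sim\mu(Y_t,\theta)$, and $X_{t+1}$ is drawn from a distribution determined by $(X_t,U_t)$. The parameter $\theta\in\mathbb R^K$ is fixed. Write $Z_t=(X_t,Y_t,U_t,X_{t+1})$, let $P$ be the transition matrix of $\{X_t\}$, and let $r(X_t)$ be the reward. The score is
$$\psi_t=\nabla\mu_{U_t}(Y_t)/\mu_{U_t}(Y_t).$$

**Assumption 1.** *The chain $P$ is irreducible and aperiodic, with stationary distribution $\pi$, and $X_0\sim\pi$.*

**Assumption 2.** *The policy is differentiable in $\theta$, and $|r|\le\mathbf R$ and $|\psi_t|\le\mathbf B$.*

Here $|\cdot|$ is the Euclidean norm, or the Frobenius norm for matrices. A prime denotes transposition. We write $\|\xi\|^2=\mathbb E|\xi|^2$ and $\operatorname{Var}(\xi)=\|\xi-\mathbb E\xi\|^2$. For a function $\phi$ of the state, $\|\phi\|=\|\phi(X_0)\|$ and $\operatorname{osc}\phi=\max_{x,\tilde x}|\phi(x)-\phi(\tilde x)|$.

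Let $\mathcal F_t$ be generated by the process up to and including $X_t$, and let $\mathcal G_t$ also include $Y_t$. The score satisfies
$$\mathbb E[\psi_t\mid\mathcal G_t]=0.\tag{1}$$

Let $\tau$ be any positive integer such that every two rows of $P^\tau$ are within $e^{-1}$ in total variation. The least such integer is the mixing time. For $\beta\in[0,1)$ put
$$H=\frac1{1-\beta},\qquad m=\min\{\tau,H\}.$$
The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute unless stated otherwise. In proofs we rescale so that $\mathbf B=\mathbf R=1$.

### 3.2 GPOMDP Algorithm

Define the return $G_t=\sum_{s\ge t}\beta^{s-t}r(X_s)$ and the value function $J(x)=\mathbb E[G_0\mid X_0=x]$. For a sequence $a=(a_t)$ of bounded random variables, set
$$\Delta_T(a)=\frac1T\sum_{t=0}^{T-1}\psi_t(G_{t+1}-a_t),\qquad V_T(a)=T\operatorname{Var}(\Delta_T(a)).$$
The mean of $\Delta_T(0)$ is the approximate gradient $\nabla_\beta\eta$ of Baxter and Bartlett (2001). We use the eligibility trace, with its input stopped at time $T$:
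$$w_0=0,\qquad w_{t+1}=\beta\left(w_t+\psi_t\mathbf 1_{\{t<T\}}\right).\tag{2}$$
By (1), $\|w_t\|^2\le\mathbf B^2\min\{T,H\}$.

The implementable estimate $\Delta_T^{(+S)}(a)$ discards rewards after time $T+S$, and GPOMDP itself has $S=0$. It differs from $\Delta_T(a)$ by $\beta^Sw_TG_{T+S+1}/T$. Hence
$$\left|\sqrt{T\operatorname{Var}\big(\Delta_T^{(+S)}(a)\big)}-\sqrt{V_T(a)}\right|\le\frac{\mathbf{BR}\,\beta^SH^{3/2}}{\sqrt T}.\tag{3}$$
We state our results for $V_T$. Equation (3) transfers them to every $S\ge0$.

### 3.3 Variance Reduction

A *baseline* is a sequence $b=(b_t)$ with $b_t$ measurable with respect to $\mathcal G_t$. By (1), it adds no bias. It is *memoryless* if $b_t$ is a function of $(t,X_t,Y_t)$, and *fixed* if $b_t=b(X_t,Y_t)$ for a single function $b$. The baselines optimized by GBB are fixed.

As in their Theorem 7, we also allow $a_t=a(Z_t)$ for an arbitrary function $a$. Define
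$$\sigma^2(a)=\operatorname{Var}\big(\psi_0(J(X_1)-a(Z_0))\big),\qquad \mathcal E=\|\psi_0(G_1-J(X_1))\|^2,$$
so that $V_1(a)=\sigma^2(a)+\mathcal E$. Also define
$$g(x)=\mathbb E[\psi_0(J(X_1)-a(Z_0))\mid X_0=x],\qquad \gamma^2=\operatorname{Var}(g(X_0))\le\sigma^2(a).$$
By (1), $g$ and $\gamma$ are the same for every fixed baseline.

## 4. Dependent Samples

Dependence between the samples is measured by
$$\Gamma=\tau\gamma^2+\Lambda,\qquad \Lambda=m\,\mathcal E\ln\left(1+\frac{m\mathbf B^2\mathbf R^2}{\mathcal E}\right),$$
with $\Lambda=0$ when $\mathcal E=0$. The first term accounts for fluctuations of the local gradient $g(X_t)$. The second accounts for the overlap between returns. Note that $\Lambda\le\mathbf B^2\mathbf R^2m^2$.

**Theorem 1.** *Under Assumptions 1 and 2, for every function $a$, every $\beta\in[0,1)$ and every $T\ge1$,*
$$\left|V_T(a)-\sigma^2(a)-\mathcal E\right|\le C\left(\Gamma+\sigma(a)\sqrt\Gamma\right).$$
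*In particular, $|\sqrt{V_T(a)}-\sqrt{V_1(a)}|\lesssim\sqrt\Gamma$. For fixed baselines, $\Gamma$ does not depend on the baseline and $\Gamma\lesssim\mathbf B^2\mathbf R^2\tau m$.*

**Note 1.** The proof of Theorem 7 of GBB uses their Lemma 1, which bounds the mixing time of $(X_t,\dots,X_{t+k})$ by $\tau\ln(e(k+1))$. As stated, that bound fails for large $k$. After $k$ steps the window still contains its original last state, so its mixing time exceeds $k$ whenever there are at least two states. We do not use that lemma.

To prove Theorem 1 we write the noise in the returns as a martingale. Put
$$\epsilon_t=J(X_{t+1})-PJ(X_t),\qquad v(x)=\mathbb E[\epsilon_0^2\mid X_0=x],\qquad \bar w_t=\mathbb E[w_t\mid X_t].$$
The Bellman equation gives $G_{t+1}-J(X_{t+1})=\sum_{s>t}\beta^{s-t}\epsilon_s$. Therefore
$$W:=\sum_{t<T}\psi_t(G_{t+1}-J(X_{t+1}))=\sum_{s\ge0}\epsilon_sw_s.$$
Define also $\bar W=\sum_{s\ge0}\epsilon_s\bar w_s$. Most of the work lies in the next lemma, which is proved in Appendix A.

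**Lemma 2.** *With $\mathbf B=\mathbf R=1$:*

*(a) $\operatorname{osc}J\lesssim m$ and $\mathbb E_\pi v\lesssim m$;*

*(b) $\big|\|W\|^2-T\mathcal E\big|\lesssim T\Lambda$;*

*(c) $\|\bar W\|^2\lesssim T\Lambda$.*

**Proof of Theorem 1.** We have $T(\Delta_T(a)-\mathbb E\Delta_T(a))=M+N+W$, where
$$M=\sum_{t<T}\big[\psi_t(J(X_{t+1})-a(Z_t))-g(X_t)\big],\qquad N=\sum_{t<T}\big[g(X_t)-\mathbb E_\pi g\big].$$
The summands of $M$ are martingale differences, so $\|M\|^2=T(\sigma^2(a)-\gamma^2)$. Summing the covariance bound of Lemma 8 in Appendix A gives $\|N\|^2\lesssim T\tau\gamma^2$.

We next use the standard martingale decomposition of an additive functional (Gordin, 1969). With $h_k=\sum_{j<k}P^j(g-\mathbb E_\pi g)$,
$$N=h_T(X_0)+\sum_{t<T}N_t,\qquad N_t=h_{T-1-t}(X_{t+1})-Ph_{T-1-t}(X_t).$$
The martingale differences of $M$, $N$ and $\bar W$ at time $t$ are all functions of $Z_t$. Given $X_t$, the vector $w_t-\bar w_t$ has mean zero and is independent of $Z_t$. Thus $W-\bar W$ is orthogonal to each of $M$, $N$ and $\bar W$, and
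$$TV_T(a)=\|M+N+\bar W\|^2+\|W\|^2-\|\bar W\|^2.$$
By Lemma 2, $\|N+\bar W\|^2\lesssim T\Gamma$, and the last two terms sum to $T\mathcal E+O(T\Lambda)$. Expanding the first square and applying Cauchy–Schwarz gives the stated inequality. Its square-root form follows because $\sigma(a)\le\sqrt{V_1(a)}$.

For a fixed baseline, $g(x)=\mathbb E[\psi_0\epsilon_0\mid X_0=x]$. Hence $\gamma^2\le\mathbb E_\pi v\lesssim m$, and $\Gamma\lesssim\tau m$. ∎

The proof also shows that $Q_t=N_t+\epsilon_t\bar w_t$ and $N_t$ satisfy
$$\frac1T\sum_{t<T}\|Q_t\|^2\lesssim\Gamma,\qquad \frac1T\sum_{t<T}\|N_t\|^2\lesssim\tau\gamma^2.\tag{4}$$

## 5. Baseline Control Variate

From here on Assumptions 1 and 2 are in force, and $g$, $\Gamma$, $h_k$ and $Q_t$ are those obtained with $a=0$. Put
$$f(y)=\mathbb E[|\psi_0|^2\mid Y_0=y],\qquad \tilde g(x,y)=\mathbb E[\psi_0\epsilon_0\mid X_0=x,Y_0=y],$$
and read $0/0$ as $0$. Projections of baselines are taken with respect to the seminorm
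$$\|b\|_T^2=\frac1T\sum_{t<T}\mathbb E[f(Y_t)b_t^2].$$

### 5.1 The Optimal Baseline on a Sample Path

The following lemma is the optimality condition of Keane and Gao (2022, Theorem 1), evaluated for a Markov sample path.

**Lemma 3.** *Let $\kappa_t=\psi_t'\big[(\psi_t+w_t)J(X_{t+1})+h_{T-1-t}(X_{t+1})\big]$ and $b_t^\circ=\mathbb E[\kappa_t\mid\mathcal G_t]/f(Y_t)$. Every baseline satisfies*
$$V_T(b)=V_T(b^\circ)+\|b-b^\circ\|_T^2.$$
*Moreover,*
$$b_t^\circ=b_t^\bullet+\frac{(w_t-\bar w_t)'\tilde g(X_t,Y_t)}{f(Y_t)},\qquad b_t^\bullet=\frac{\mathbb E\big[|\psi_t|^2J(X_{t+1})+\psi_t'Q_t\mid X_t,Y_t\big]}{f(Y_t)},\tag{5}$$
*and $b^\bullet$ is an optimal memoryless baseline.*

**Proof.** The variables $\psi_tb_t$ are martingale differences, so
$$V_T(b)=V_T(0)-\frac2T\sum_{t<T}\mathbb E\Big[b_t\sum_{s<T}\psi_t'\psi_sG_{s+1}\Big]+\|b\|_T^2.$$
Condition the inner sum on $\mathcal G_t$. For $s\le t$, Equation (1) lets us replace $G_{s+1}$ by $\beta^{t-s}J(X_{t+1})$. For $s>t$, we may replace $\psi_sG_{s+1}$ by $P^{s-t-1}(g-\mathbb E_\pi g)(X_{t+1})$. The result is $\mathbb E[\kappa_t\mid\mathcal G_t]$, and completing the square proves the first claim.

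Equation (5) follows from (1). The difference $b_t^\circ-b_t^\bullet$ has mean zero given $(X_t,Y_t)$, so $b^\bullet$ is the projection of $b^\circ$ on the memoryless baselines. ∎

### 5.2 The Cost of Treating Samples as Independent

Let $\mathcal B$ be any linear space of fixed baselines. Let $b^*$ minimize $\sigma^2$ over $\mathcal B$, and let $b_T^\dagger$ minimize $V_T$ over $\mathcal B$. When $\mathcal B$ consists of all functions of the observation, $b^*$ is the GBB baseline
$$b^*(y)=\mathbb E[|\psi_0|^2J(X_1)\mid Y_0=y]/f(y).$$

**Theorem 4.** *For every such $\mathcal B$ and every $T\ge1$,*
$$V_T(b^*)-V_T(b_T^\dagger)=\|b^*-b_T^\dagger\|_T^2\lesssim\Gamma\lesssim\mathbf B^2\mathbf R^2\tau m.$$

**Proof.** By Lemma 3, $b_T^\dagger$ is the projection of $b^\bullet$ on $\mathcal B$, which gives the equality. Expanding $\sigma^2(b)$ shows that $b^*$ is the projection of $\mathbb E[|\psi_t|^2J(X_{t+1})\mid X_t,Y_t]/f(Y_t)$. Hence $b_T^\dagger-b^*$ is the projection of $\mathbb E[\psi_t'Q_t\mid X_t,Y_t]/f(Y_t)$. By conditional Cauchy–Schwarz, its squared seminorm is at most $T^{-1}\sum_{t<T}\|Q_t\|^2$. Now apply (4). ∎

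Put $h=\lim_kh_k$ and $\omega(x)=\sum_{k\ge1}\beta^k\mathbb E[\psi_0\mid X_k=x]$. For functions of the observation, letting $T\to\infty$ in this proof shows that $b_T^\dagger$ converges to
$$b^\dagger(y)=b^*(y)+\frac{\mathbb E\big[\psi_0'\big(h(X_1)+\epsilon_0\omega(X_0)\big)\mid Y_0=y\big]}{f(y)}.\tag{6}$$
Write $\mathcal L=\lim_T\big(V_T(b^*)-V_T(b_T^\dagger)\big)$ for the limiting loss of the GBB baseline in this class.

**Theorem 5.** *Fix an integer $\tau\ge200$. The following hold with fully observed processes having two actions, $K=1$, $\mathbf B=\mathbf R=1$, and mixing time at most $\tau$.*

*(a) For every $\beta\in[0,1)$ there is a process with $\mathcal L\ge c\,\tau m$.*

*(b) For every $\beta\in[1/2,1)$ there is a sequence of processes along which $\mathcal E\to0$, $\tau\sigma^2(b^*)/\mathcal E\to0$, and*
$$\mathcal L\ge\tfrac1{10}\,m\,\mathcal E\ln(1+m/\mathcal E).$$

The constructions are in Appendix B. Part (a) and Theorem 4 show that the worst-case loss has order exactly $\mathbf B^2\mathbf R^2\tau m$.

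Since $\liminf_TV_T(b^*)\ge\mathcal L$, the examples also apply to Theorem 1. In part (a) with $\tau/H$ large, $\mathcal L\gtrsim\tau H\gtrsim\tau\gamma^2$, while $\sigma^2(b^*)+\mathcal E+\Lambda\lesssim H^2$. So the term $\tau\gamma^2$ is needed. In part (b) every other term is $o(\Lambda)$, so $\Lambda$ is needed, including its factor $m$ and its logarithm.

The correction in (6) can even reverse the sign of the baseline.

**Example 1.** Let $n$ be odd, and let $X_{t+1}=X_t+U_t$ on $\mathbb Z_n$, with fair actions $U_t=\pm1$ and scores $\psi_t=U_t$. Let $r(x)=\cos(2\pi x/n)$. Then $b^*=PJ$, the usual value baseline. Appendix B shows that
$$b^\dagger=-J,\qquad \lim_TV_T(b)=\mathcal E+\|b+J\|^2.$$
As $n\to\infty$ with $\beta$ fixed, the limiting variances with $b^\dagger$, with no baseline, and with $b^*$ tend to $0$, $H^2/2$ and $2H^2$ respectively.

### 5.3 Baselines with Memory

Let $F=\mathbb E[\psi_0\psi_0']$, and let $\bar b=\mathbb E_\pi J$ be the constant baseline given by the average reward. Define
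$$\rho^2=\|G_0-J(X_0)\|^2=\frac{\beta^2\,\mathbb E_\pi v}{1-\beta^2},\qquad \mathcal D=\frac{\beta^2}{1-\beta^2}\,\mathbb E\left[\frac{\tilde g(X_0,Y_0)'F\,\tilde g(X_0,Y_0)}{f(Y_0)}\right].$$

**Theorem 6.** *Write $\Omega=\mathbf B^2\mathbf R^2\tau m$.*

*(a) For every $T$, both $V_T(\bar b)$ and the minimum of $V_T$ over memoryless baselines equal $\rho^2\operatorname{tr}F+O(\Omega)$.*

*(b) For $T\ge H^2$, the minimum of $V_T$ over all baselines equals $\rho^2\operatorname{tr}F-\mathcal D+O(\Omega)$.*

*(c) We have $\mathcal D\le\rho^2\lambda_{\max}(F)$, and for every $T$ and every baseline $b$,*
$$V_T(b)\ge\rho^2\big(\operatorname{tr}F-\lambda_{\max}(F)\big)-C\Omega.$$

*(d) Every nonzero positive semidefinite $F$ is the Fisher matrix of a fully observed process with $\tau=2$ for which $\mathbb E_\pi v$ is a positive constant independent of $\beta$, and $\mathcal D=\rho^2\lambda_{\max}(F)$.*

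As $\beta\to1$, the error $\Omega$ remains bounded, while $\rho^2$ grows like $H$ provided that $\mathbb E_\pi v$ stays away from zero. In that regime the average reward baseline is optimal to leading order among all memoryless baselines. A baseline that sees the entire past, including the hidden states, can remove at most the fraction $\lambda_{\max}(F)/\operatorname{tr}F$ of the remaining variance. Parts (b) and (d) show that this fraction is attained.

**Proof.** (a) Lemma 2 gives $\sigma^2(\bar b)\lesssim m^2$, and Equation (11) of Appendix A gives $\mathcal E=\rho^2\operatorname{tr}F+O(m^2)$. Theorem 1 now gives the claim for $\bar b$. By (4), (5) and Cauchy–Schwarz,
$$V_T(\bar b)-V_T(b^\bullet)=\|\bar b-b^\bullet\|_T^2\le\frac1T\sum_{t<T}\big\|\psi_t(J(X_{t+1})-\bar b)+Q_t\big\|^2\lesssim\tau m.$$

(b) and (c). Let
$$A(x)=\mathbb E[\tilde g(x,Y_0)\tilde g(x,Y_0)'/f(Y_0)\mid X_0=x].$$
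This matrix is positive semidefinite, and Cauchy–Schwarz gives $|A|\le\operatorname{tr}A\le v$. Hence
$$\mathcal D=\frac{\beta^2}{1-\beta^2}\operatorname{tr}(F\,\mathbb E_\pi A)\le\rho^2\lambda_{\max}(F).$$
By Lemma 3 and the conditional independence of $w_t$ and $Y_t$ given $X_t$,
$$T\big(V_T(b^\bullet)-V_T(b^\circ)\big)=\sum_{t<T}\mathbb E[w_t'A(X_t)w_t]-\sum_{t<T}\mathbb E[\bar w_t'A(X_t)\bar w_t].$$
The second sum lies between $0$ and $\|\bar W\|^2\lesssim Tm^2$. By Lemma 11, the first sum, when extended over all $t\ge0$, equals $T(\mathcal D+O(m^2))$. The added terms are nonnegative, which with part (a) proves (c). By the same lemma they total $O(H^2m)$, which proves (b).

(d) Let $F$ have positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with orthonormal eigenvectors $e_i$. The state is $(I_t,R_t)$, where the $I_t$ are independent and equal $i$ with probability $\lambda_i/\operatorname{tr}F$. Actions are fair signs, $R_{t+1}=U_t\mathbf 1_{\{I_t=1\}}$, and the reward is $R_t$. Keep only states of positive stationary probability. Take $\psi_t=U_t\sqrt{\operatorname{tr}F}\,e_{I_t}$.

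Then $X_2$ is independent of $X_0$. Also $Pr=0$, so $J=r$ and $v=\mathbf 1_{\{I=1\}}$. Finally $A=v\,e_1e_1'$, which gives the equality. ∎

## 6. Algorithms

The baseline $b^\circ$ uses the hidden state and the model. We now show that the best baseline available to an observer can be learned from the same path on which it is used.

Let $O_t^\ell$ list the observations and rewards at times $t-\ell,\dots,t$ and the actions at times $t-\ell,\dots,t-1$. Call $b$ *observable* if each $b_t$ is a function of $O_t^t$. The algorithm below is an adaptive control variate scheme (compare Kim and Henderson, 2007). It uses the pattern-matching approach to prediction of stationary sequences (compare Morvai et al., 1996).

**Algorithm 1.** At time $t$:

1. Set $\ell=\lfloor\sqrt{\ln(t+1)}\rfloor$.
2. For each $s$ with $\ell\le s\le t-2\ell-1$ and $O_s^\ell=O_t^\ell$, compute
$$k_s^\ell=\psi_s'\sum_{|i|\le\ell}\psi_{s+i}\sum_{j=0}^{\ell}\beta^jr(X_{s+i+1+j}).$$
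3. Let $\hat b_t$ be the average of these values divided by $f(Y_t)$. If there are none, or if $f(Y_t)=0$, set $\hat b_t=0$.

The function $f$ is determined by the policy. The algorithm needs no knowledge of the environment, $\tau$ or $T$.

**Theorem 7.** *The baseline $\hat b$ is observable, and so adds no bias at any $T$. For every process satisfying Assumptions 1 and 2 and every $\beta\in[0,1)$,*
$$V_T(\hat b)-\min_{b\ \mathrm{observable}}V_T(b)\longrightarrow0\qquad\text{as }T\to\infty.$$

**Proof.** All the data used by $\hat b_t$ are contained in $O_t^t$. In the rest of this proof, constants may depend on the process and on $\beta$.

By Lemma 3, the best observable baseline is $\mathbb E[\kappa_t\mid O_t^t]/f(Y_t)$, and the difference in the theorem is its squared distance from $\hat b$ in $\|\cdot\|_T$. It therefore suffices to show that
$$\big\|f(Y_t)\hat b_t-\mathbb E[\kappa_t\mid O_t^t]\big\|\tag{7}$$
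is uniformly bounded and tends to zero as $\min\{t,T-t\}\to\infty$.

Extend the process to a stationary one indexed by $\mathbb Z$, and include the infinite past in $\mathcal G_t$. Define $\kappa_t^\infty$ as $\kappa_t$, with $w_t$ replaced by $\sum_{k\ge1}\beta^k\psi_{t-k}$ and $h_{T-1-t}$ replaced by $h$. Both $\kappa_t$ and $\kappa_t^\infty$ are uniformly bounded, and their difference tends uniformly to zero in the stated limit.

Replacing the truncated returns in $k_t^\ell$ by full returns changes it by at most $(2\ell+1)H\beta^{\ell+1}$. The calculation in Lemma 3 then shows that $\mathbb E[k_t^\ell-\kappa_t^\infty\mid\mathcal G_t]\to0$ uniformly as $\ell\to\infty$. By martingale convergence, $\mathbb E[\kappa_t^\infty\mid O_t^\ell]$ is Cauchy in $L^2$ as $\ell\to\infty$, uniformly in $t$ by stationarity. Consequently $\mathbb E[k_t^\ell\mid O_t^\ell]$ is uniformly bounded, and its $L^2$ distance from $\mathbb E[\kappa_t\mid O_t^t]$ tends to zero.

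It remains to bound the sampling error. There are at most $e^{O(\ell)}=t^{o(1)}$ windows $o$ of positive probability, and each has probability at least $e^{-O(\ell)}=t^{-o(1)}$. For each $o$, consider the empirical means over $s$ of $\mathbf 1\{O_s^\ell=o\}$ and $k_s^\ell\mathbf 1\{O_s^\ell=o\}$. Their terms are $O(\ell)$ and depend on at most $3\ell+2$ consecutive steps, so their variances are $O(\ell^3/t)$ by Lemma 8.

By Chebyshev's inequality, all these means are within $t^{-1/4}$ of their expectations, except on an event of probability at most $t^{-1/2+o(1)}$. Off that event,
$$\big|f(Y_t)\hat b_t-\mathbb E[k_t^\ell\mid O_t^\ell]\big|\le t^{-1/4+o(1)}.$$
On it, the difference is $O(\ell)$. The difference thus tends to zero in $L^2$, which proves both claims about (7). ∎

## 7. Conclusions

We have shown that dependence along a sample path changes the scaled standard deviation of GPOMDP by an additive amount that is bounded independently of the fixed baseline. The resulting bound on the loss of the independent-sample baseline has the correct worst-case order for every discount factor and all mixing times above an absolute constant. Over long horizons, improving on the average reward baseline at leading order requires memory, and the spectrum of the Fisher matrix limits the gain.

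Our lower bounds match $\Lambda$ as $\mathcal E\to0$ and match the maximal order of $\Gamma$. We do not claim that $\Lambda$ is attained at every intermediate value of $\mathcal E$. Theorem 7 is asymptotic, and finding an efficient algorithm with a finite-time guarantee against all observable baselines is left open.

## Appendix A. Proofs for Section 4

Throughout, $\mathbf B=\mathbf R=1$ and $n=\lfloor m\rfloor$, so that $m/2\le n\le m$. Functions of the state may take values in any Euclidean space. The first lemma is standard.

**Lemma 8.** *For every $\phi$ and $k\ge0$,*
$$\operatorname{osc}(P^k\phi)\le e^{1-k/\tau}\operatorname{osc}\phi,\qquad \|P^k\phi-\mathbb E_\pi\phi\|\le4e^{-k/(2\tau)}\|\phi-\mathbb E_\pi\phi\|.$$
*If $\zeta$ is $\mathcal F_s$-measurable with mean zero, then $\|\mathbb E[\zeta\mid X_{s+k}]\|\le4e^{-k/(2\tau)}\|\zeta\|$.*

**Proof.** The largest total variation distance $d_k$ between rows of $P^k$ is submultiplicative, so $d_k\le e^{1-k/\tau}$. Coupling two rows optimally gives the first inequality.

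The operator $P^k-\mathbb E_\pi$ has norm at most $2$ on $L^1(\pi)$ and at most $2d_k$ on $L^\infty(\pi)$. By Riesz–Thorin interpolation its norm on $L^2(\pi)$ is at most $2\sqrt{d_k}$. Apply this to each coordinate to get the second inequality. The third follows by duality from
$$\mathbb E[\zeta'\phi(X_{s+k})]=\mathbb E[\zeta'(P^k\phi-\mathbb E_\pi\phi)(X_s)].\qquad∎$$

The next lemma is a total-variance estimate in a form that can be applied twice. Related arguments are used in sample complexity analysis (Lattimore and Hutter, 2012; Azar et al., 2013). For a function $A$ of the state, define
$$[A]=\max_x\frac1n\sum_{k<n}P^k|A|(x),\qquad v_A(x)=\mathbb E\big[|A(X_1)-PA(x)|^2\mid X_0=x\big].$$
Stationarity gives $\mathbb E_\pi|A|\le[A]$.

**Lemma 9.** *Let $\lambda\in\{\beta,\beta^2\}$ and $\hat A=\sum_{k\ge0}\lambda^kP^kA$. Then*
$$(1-\lambda)\max|\hat A|\lesssim[A],\qquad \operatorname{osc}\hat A\lesssim m[A],\qquad [v_{\hat A}]\lesssim m[A]^2.$$

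**Proof.** Write $\hat A=\sum_{j\ge0}\lambda^{jn}P^{jn}A_n$, where $A_n=\sum_{k<n}\lambda^kP^kA$ satisfies $|A_n|\le n[A]$. For $k<n$ we have $\lambda^k\ge\beta^{2(H-1)}\ge e^{-2}$. Hence
$$(1-\lambda)|\hat A|\le\frac{n[A]}{\sum_{k<n}\lambda^k}\le e^2[A].$$
Since $\lambda^ke^{-k/\tau}\le e^{-k/m}$, Lemma 8 gives
$$\operatorname{osc}\hat A\le2n[A]\sum_{j\ge0}e^{1-jn/m}\lesssim m[A].$$

For the last claim, start the chain at $x$. Using $\hat A-P\hat A=A-(1-\lambda)P\hat A$, we obtain
$$\sum_{k<n}\big(\hat A(X_{k+1})-P\hat A(X_k)\big)=\hat A(X_n)-\hat A(x)+\sum_{k<n}A(X_k)-(1-\lambda)\sum_{k<n}P\hat A(X_k).$$
The left side has second moment $\sum_{k<n}P^kv_{\hat A}(x)$. On the right, the first difference and the last term are $O(m[A])$ pointwise. By the Markov property,
$$\mathbb E_x\Big(\sum_{k<n}|A(X_k)|\Big)^2\le2\,\mathbb E_x\sum_{k<n}|A(X_k)|\sum_{k\le l<n}|A(X_l)|\le2(n[A])^2.$$
Dividing by $n$ completes the proof. ∎

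Taking $A=r$ and $\lambda=\beta$ gives $\operatorname{osc}J\lesssim m$ and $[v]\lesssim m$. This proves Lemma 2(a).

We now bound how much of the trace can be recovered from the current state.

**Lemma 10.** *For $t\le T$ and every integer $L\ge0$,*
$$\Big\|\mathbb E\Big[\sum_{L<k\le t}\beta^k\psi_{t-k}\,\Big|\,X_t\Big]\Big\|\lesssim\sqrt m\,e^{-L/(2m)}.$$
*Also, $\sum_{s\ge0}\|\bar w_s\|^2\lesssim Tm$.*

**Proof.** Split the sum into blocks $d<k\le d+n$, with $d=L,L+n,\dots$. Each nonempty block is $\mathcal F_{t-d}$-measurable and has mean zero. By (1) its norm is at most $\beta^d\sqrt n$. By Lemma 8 its conditional expectation given $X_t$ has norm at most $4\sqrt n\,e^{-d/(2m)}$. Summing over blocks gives the first claim.

In particular $\|\bar w_s\|^2\lesssim m$ for $s\le T$. Since $w_{T+k}=\beta^kw_T$ and $\|w_T\|^2\le T$, Lemma 8 also gives $\|\bar w_{T+k}\|^2\le16Te^{-k/m}$. The second claim follows. ∎

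**Lemma 11.** *Let $A$ take scalar or symmetric matrix values, with $|A|\le v$. Put*
$$\hat A=\sum_{k\ge0}\beta^{2k}P^kA,\qquad q(x)=\beta^2\,\mathbb E[\hat A(X_1)\psi_0\mid X_0=x].$$
*Then $\operatorname{osc}\hat A\lesssim m^2$, $\|q\|\lesssim m^{3/2}$, and*
$$\sum_{s\ge0}\mathbb E[w_s'A(X_s)w_s]=T\beta^2\,\mathbb E[\psi_0'\hat A(X_1)\psi_0]+2\sum_{t<T}\mathbb E[\bar w_t'q(X_t)].\tag{8}$$
*The terms on the right satisfy*
$$\beta^2\,\mathbb E[\psi_0'\hat A(X_1)\psi_0]=\frac{\beta^2\operatorname{tr}(F\,\mathbb E_\pi A)}{1-\beta^2}+O(m^2),\qquad \big|\mathbb E[\bar w_t'q(X_t)]\big|\lesssim m^2.\tag{9}$$
*The terms with $s\ge T$ on the left of (8) total $O(H^2m)$.*

**Proof.** Since $[A]\le[v]\lesssim m$, Lemma 9 gives
$$\operatorname{osc}\hat A\lesssim m^2,\qquad \max|\hat A|\lesssim Hm,\qquad \mathbb E_\pi v_{\hat A}\lesssim m^3.$$
By (1) we may subtract $P\hat A(x)$ from $\hat A(X_1)$ in the definition of $q$. Thus $|q|^2\le v_{\hat A}$, which bounds $\|q\|$.

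The recursion (2) gives
$$\begin{aligned}\mathbb E[w_{s+1}'\hat A(X_{s+1})w_{s+1}]={}&\beta^2\,\mathbb E[w_s'P\hat A(X_s)w_s]\\&+\mathbf 1_{\{s<T\}}\Big(2\,\mathbb E[\bar w_s'q(X_s)]+\beta^2\,\mathbb E[\psi_0'\hat A(X_1)\psi_0]\Big).\end{aligned}$$
Sum over $s$, using $w_0=0$ and $A=\hat A-\beta^2P\hat A$, to get (8). The sums converge because $w_s$ decays geometrically after time $T$.

Replacing $\hat A(X_1)$ by its mean $\mathbb E_\pi A/(1-\beta^2)$ costs at most $\operatorname{osc}\hat A$, which gives the first part of (9). The second part follows from Lemma 10 and Cauchy–Schwarz. Finally, the terms with $s\ge T$ total $\mathbb E[w_T'\hat A(X_T)w_T]$, whose magnitude is at most $H\max|\hat A|$. ∎

**Proof of Lemma 2(b).** Apply Lemma 11 to the scalar function $A=v$. The left side of (8) is then $\|W\|^2$. The function $\beta^2\hat v$ is the conditional variance of the return (Sobel, 1982).

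Let $\xi_t=\psi_t\sum_{s>t}\beta^{s-t}\epsilon_s$, so that $\|\xi_t\|^2=\mathcal E$. The $\epsilon_s$ are martingale differences, and $\mathbb E[\xi_t\mid\mathcal F_{t+1}]=0$. Hence, for $0\le k\le t$,
$$\mathbb E[\xi_{t-k}'\xi_t]=\beta^{k+2}\,\mathbb E[\psi_{t-k}'\psi_t\,\hat v(X_{t+1})].\tag{10}$$
With $k=0$, this and (9) give
$$\mathcal E=\beta^2\,\mathbb E[|\psi_0|^2\hat v(X_1)]=\rho^2\operatorname{tr}F+O(m^2).\tag{11}$$
The first term on the right of (8) is therefore $T\mathcal E$.

For the remaining terms, write
$$\mathbb E[\bar w_t'q(X_t)]=\sum_{k=1}^t\beta^k\,\mathbb E[\psi_{t-k}'q(X_t)].$$
By (10) and Cauchy–Schwarz, each summand has magnitude at most $\mathcal E$. Use this bound for $k\le L$, and use Lemma 10 with $\|q\|\lesssim m^{3/2}$ for the rest. This gives
$$\big|\mathbb E[\bar w_t'q(X_t)]\big|\le L\mathcal E+Cm^2e^{-L/(2m)}.$$

If $\mathcal E\ge m$, take $L=0$ and note that $\Lambda\ge m^2\ln2$. If $0<\mathcal E<m$, take $L=\lceil2m\ln(m/\mathcal E)\rceil$. The bound is then $O\big(m\mathcal E(1+\ln(m/\mathcal E))\big)=O(\Lambda)$. If $\mathcal E=0$, then $W=0$. ∎

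**Proof of Lemma 2(c).** By Jensen's inequality,
$$\|\bar W\|^2=\sum_{s\ge0}\mathbb E[v(X_s)|\bar w_s|^2]\le\|W\|^2.$$
If $\mathcal E<m$, then $\mathcal E\lesssim\Lambda$, and part (b) finishes the proof. Otherwise $\Lambda\ge m^2\ln2$, and it suffices to show that $\|\bar W\|^2\lesssim Tm^2$.

Let $u=\hat v-\min\hat v$, so that $0\le u\lesssim m^2$. The Markov property gives $\mathbb E[w_s\mid X_s,X_{s+1}]=\bar w_s$, and therefore
$$\bar w_{s+1}=\beta\,\mathbb E[\bar w_s+\psi_s\mathbf 1_{\{s<T\}}\mid X_{s+1}].$$
Apply Jensen's inequality with the nonnegative weight $u(X_{s+1})$. By (1), replacing $\hat v$ by $u$ leaves $q$ unchanged. Thus
$$\mathbb E[u(X_{s+1})|\bar w_{s+1}|^2]\le\beta^2\,\mathbb E[Pu(X_s)|\bar w_s|^2]+\mathbf 1_{\{s<T\}}\big(2\,\mathbb E[\bar w_s'q(X_s)]+\max u\big).$$
Summing over $s$ and using (9),
$$\sum_{s\ge0}\mathbb E\big[(u-\beta^2Pu)(X_s)\,|\bar w_s|^2\big]\le CTm^2.$$
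Now $u-\beta^2Pu=v-(1-\beta^2)\min\hat v\ge v-\mathbb E_\pi v$. Hence
$$\|\bar W\|^2\le CTm^2+\mathbb E_\pi v\sum_{s\ge0}\|\bar w_s\|^2\lesssim Tm^2,$$
by part (a) and Lemma 10. ∎

## Appendix B. Proofs for Section 5.2

We specify a policy by its action probabilities and scores at $\theta=0$. Any scores satisfying (1) are realized by $\mu_u(y,\theta)\propto\mu_u(y)\exp(\theta'\psi(y,u))$.

### B.1 Random Walk on a Cycle

**Proof of Theorem 5(a).** Let $n$ be the largest odd integer with $2n^2\le\tau$, so that $n\ge9$ and $n^2\gtrsim\tau$. Let $X_{t+1}=X_t+U_t$ on $\mathbb Z_n$, with fair actions $U_t=\pm1$. Take $\psi_t=s(X_t)U_t$, where $s(x)\in\{-1,1\}$ will be chosen below. In this subsection the stationary distribution is uniform, $\pi$ denotes the usual constant, and $\vartheta=2\pi/n$.

After relabelling the states, two steps of this chain form one step of the lazy walk on the cycle. Two copies of the lazy walk can be coupled with expected meeting time at most $n^2/4$ (Levin and Peres, 2017, Section 5.3). So the rows of $P^{2n^2}$ are within $1/4$ of each other, and the mixing time is at most $\tau$.

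Write $\partial\phi(x)=(\phi(x+1)-\phi(x-1))/2$. Then $f=1$, $b^*=PJ$ and $g=s\,\partial J$. Equation (6) becomes
$$b^\dagger-b^*=s\,(\partial h+\omega\,\partial J),\qquad \mathcal L=\|\partial h+\omega\,\partial J\|^2.\tag{12}$$

*Case 1: $n<100\sqrt H$.* Take $s=1$ and $r(x)=\cos\vartheta x$, so that $J=r/(1-\beta\cos\vartheta)$. Each $X_k$ is independent of the sequence of actions, so $\omega=0$. Since $(I-P)h=\partial J$ and $\partial^2=P^2-I$,
$$(I-P)\,\partial h=-(I-P)(I+P)J.$$
Both $\partial h$ and $J$ have mean zero, and hence $\partial h=-(I+P)J$. Therefore $b^\dagger=-J$ and
$$\mathcal L=\frac{(1+\cos\vartheta)^2}{2(1-\beta\cos\vartheta)^2}\gtrsim\left(\frac1H+\frac1{n^2}\right)^{-2}\gtrsim n^4\gtrsim\tau m.$$

*Case 2: $n\ge100\sqrt H$.* Let $k=\lceil n/(8\sqrt H)\rceil$ and $\alpha=k\vartheta$. Then $2\le k\le n/4$ and $\pi/(4\sqrt H)\le\alpha\le\pi/(2\sqrt H)$. Take $r(x)=\cos\alpha x$. We have
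$$\partial J(x)=-a_0\sin\alpha x,\qquad a_0=\frac{\sin\alpha}{1-\beta\cos\alpha}\ge\frac{1/(2\sqrt H)}{3/H}=\frac{\sqrt H}6.$$
Choose $s(x)$ so that $g(x)\cos\vartheta x\ge0$ for every $x$. For uniform $X$,
$$\mathbb E[g(X)\cos\vartheta X]\ge a_0\,\mathbb E[\sin^2(\alpha X)\cos^2(\vartheta X)]=a_0/4,$$
because none of $2$, $2k$ and $2k\pm2$ is divisible by $n$.

The operator $P$ is symmetric, with eigenfunction $\cos\vartheta x$, and $\partial$ is antisymmetric. Hence
$$\big|\mathbb E[\partial h(X)\sin\vartheta X]\big|=\frac{\sin\vartheta}{1-\cos\vartheta}\,\mathbb E[g(X)\cos\vartheta X]\ge\frac{a_0}4\cot\frac\pi n.$$
Since $\mathbb E\sin^2(\vartheta X)=1/2$ and $n\ge100$, it follows that $\|\partial h\|\ge a_0n/10$. On the other hand,
$$\|\omega\,\partial J\|\le a_0\|\omega\|\le a_0\sqrt H\le a_0n/100.$$
By (12), $\mathcal L\gtrsim a_0^2n^2\gtrsim H\tau\ge\tau m$. ∎

**Details of Example 1.** The derivation of $b^\dagger=-J$ in Case 1 holds for every $\beta$ and every odd $n\ge3$. Because $J$ sums to zero, there is a function $\Phi$ on the cycle with $\Phi(x+1)-\Phi(x)=J(x)+J(x+1)$. Then
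$$T\Delta_T(-J)=\Phi(X_T)-\Phi(X_0)+W.$$
Here $\bar w_t=0$, so (8) gives $\|W\|^2=T\mathcal E$. Thus $V_T(-J)\to\mathcal E$, and Lemma 3 gives $V_T(b)\to\mathcal E+\|b+J\|^2$. As $n\to\infty$ we have $\mathcal E=\beta^2\|\partial J\|^2/(1-\beta^2)\to0$ and $\|J\|^2\to H^2/2$. The three limits follow from $PJ=J\cos\vartheta$.

### B.2 A Corridor

**Proof of Theorem 5(b).** Fix $\tau$ and $\beta$, and let $p=2/\tau$. For a large integer $L$, put $\delta=p\beta^{L+1}$. All limits below are as $L\to\infty$. The states are $0,1,\dots,L$, a state $*$ that follows $L$, and two states $+$ and $-$. The transitions and scores are as follows.

- From $0$ the chain moves to $1$ with probability $L^{-2}$, and otherwise stays. The score is zero.
- In state $i\in\{1,\dots,L\}$, one action has probability $1-p$ and score $p\beta^i$, and advances one state. The other has probability $p$ and score $-(1-p)\beta^i$, and returns to $0$.
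- In state $*$ the action is a fair sign. It has score $\pm\delta$ and leads to state $\pm$.
- From $\pm$ the chain returns to $0$. The score is zero.

The reward is $\pm1$ in states $\pm$ and zero elsewhere. The chain is irreducible and aperiodic, with
$$1-\pi_0\le(L+2)L^{-2},\qquad \pi_*=\pi_0L^{-2}(1-p)^L.$$
From any starting state, $\Pr\{X_\tau\ne0\}\le(1-p)^{\tau-1}+\tau L^{-2}$. This is less than $e^{-1}$ for large $L$, so the mixing time is at most $\tau$.

Since $Pr=0$, we have $J=r$, $v=\mathbf 1_*$, $g=\delta\mathbf 1_*$ and $b^*=0$. In particular,
$$\sigma^2(b^*)=\gamma^2\le\pi_*\delta^2.$$

Condition on $X_k=*$. If $1\le k\le L$, then $X_0=L+1-k$ and the first action advanced, so $\beta^k\psi_0=\delta$. If $k=L+1$, then $\psi_0=0$. If $k>L+1$, the Markov property gives
$$\mathbb E[\psi_0^2\mid X_k=*]\le\mathbb E[|\psi_0|\mid X_k=*]=\mathbb E[|\psi_0|\mid X_{k-L-1}=0]\le\frac{1-\pi_0}{\pi_0}=o(1),$$
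uniformly in $k$. Summing over $k$ yields
$$\omega(*)=\delta(L+o(1)),\qquad \mathcal E=\pi_*\sum_{k\ge1}\beta^{2k}\,\mathbb E[\psi_0^2\mid X_k=*]=\pi_*\delta^2(L+o(1)).$$
Thus $\mathcal E\to0$ and $\tau\sigma^2(b^*)/\mathcal E\to0$.

In (6), the term containing $\omega$ is $\omega(*)\delta^{-1}\mathbf 1_*$, whose squared seminorm is $\pi_*\omega(*)^2$. By (4) and Cauchy–Schwarz, the term containing $h$ has squared seminorm $O(\tau\gamma^2)=O(\tau\pi_*\delta^2)$. Hence
$$\mathcal L=(1+o(1))\,\pi_*\delta^2L^2=(1+o(1))\,L\mathcal E.$$

Finally, $\ln(1/\beta)\le2/H$ for $\beta\ge1/2$, and $\ln(1/(1-p))\le4/\tau$. Therefore
$$\ln\left(1+\frac m{\mathcal E}\right)=L\left(2\ln\frac1\beta+\ln\frac1{1-p}\right)+o(L)\le\frac{9L}m$$
for large $L$. So $\Lambda\le9L\mathcal E$, and $\mathcal L\ge\Lambda/10$ for all large $L$. ∎

## References

*Augmented truncated policy gradients for Quickback experiments.* Preprint, arXiv:2612.32477, 2026.

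M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

C.-A. Cheng, X. Yan, and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. arXiv:1908.03263, 2019.

M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188:739–741, 1969.

E. Greensmith, P. L. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *Journal of Machine Learning Research*, 5:1471–1530, 2004.

R. Keane and H. O. Gao. Variance reduction for score functions using optimal baselines. arXiv:2212.13587, 2022.

S. Kim and S. G. Henderson. Adaptive control variates for finite-horizon simulation. *Mathematics of Operations Research*, 32:508–527, 2007.

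T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. In *Algorithmic Learning Theory*, 2012.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

Y. Li, J. Xu, Z. Li, et al. The optimal token baseline: Variance reduction for long-horizon LLM-RL. arXiv:2602.07078, 2026.

G. Morvai, S. Yakowitz, and L. Györfi. Nonparametric inference for ergodic, stationary time series. *Annals of Statistics*, 24:370–379, 1996.

D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20(79), 2015.

M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19:794–802, 1982.

L. Weaver and N. Tao. The optimal reward baseline for gradient-based reinforcement learning. In *Uncertainty in Artificial Intelligence*, pages 538–545, 2001.

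R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

Z. Zhao, S. Zhang, and K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.
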